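\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\KL}{\mathcal{D}_{\mathrm{KL}}}

\title{Optimal Conditions for Reliable Clustering of\\ Bernoulli Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Bernoulli Mixture Model (BMM), each observation is a binary vector whose coordinates are independent given a hidden cluster label. Najafi, Motahari and Rabiee gave sufficient conditions for clustering such data when the number of clusters is unknown, and asked whether they are tight. We determine the necessary and sufficient conditions up to absolute constants, simultaneously in the sample size, dimension, number and strength of informative coordinates, smallest weight, error rate and confidence. For error rate $\epsilon$ and fixed confidence, the number of informative coordinates drops from a large power of $1/\epsilon$ to order $\log(1/\epsilon)$, and the sample size need not grow with $1/\epsilon$ at all. When informative coordinates are rare, we also locate a sharp phase transition, with the exact constants for both resources.
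\end{abstract}

\section{Introduction}

Model-based clustering seeks to recover which component of a mixture produced each observation. For Gaussian mixtures, the amount of data this requires is well understood in many regimes. Much less is known for binary data, such as genetic markers or questionnaire answers, where the noise level depends on the unknown parameters and most coordinates may be useless. This paper settles the question for separable Bernoulli Mixture Models (BMMs).

A BMM of dimension $L$ is specified by a number of components $K$, weights $w_1,\ldots,w_K$ summing to one, and a frequency matrix $\bP\in[0,1]^{K\times L}$ with rows $\bp^{(1)},\ldots,\bp^{(K)}$. Its law on $\{0,1\}^L$ is
\begin{equation*}
\PP(\bX)=\sum_{k=1}^K w_k\prod_{\ell=1}^L P_{k\ell}^{X_\ell}(1-P_{k\ell})^{1-X_\ell}.
\end{equation*}
The dataset is an $n\times L$ matrix with i.i.d.\ rows $\bX_1,\ldots,\bX_n$. We write $S_k$ for the set of rows generated by component $k$, and $\bZ_T$ for the resulting partition of the rows. The task is to recover $\bZ_T$, up to an error rate $\epsilon$ and with probability $1-\zeta$, without knowing $K$, $\bP$ or the weights.

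Suppose that every weight is at least $\alpha$, and that any two components differ by at least $\delta$ in at least $\cL$ coordinates. The main theorem of Najafi, Motahari and Rabiee \cite{NMR} gives the sufficient conditions
\begin{equation}
\label{eq:old}
\cL\gtrsim\frac{\log^3(1/\epsilon)}{\epsilon^{2+\frac{1-\alpha}{2(\alpha\delta)^2}}},
\qquad
n\gtrsim\frac{\log^3(1/\epsilon)}{\epsilon^{2+\frac{1-\alpha}{2(\alpha\delta)^2}}}\log\frac L\zeta,
\end{equation}
with hidden factors that depend on $\alpha$ and $\delta$. They leave lower bounds as an open problem. We replace \eqref{eq:old} by much weaker conditions with absolute constants (Theorem \ref{thm:upper}) and prove that the new conditions are necessary (Theorem \ref{thm:lower}). For fixed $\alpha,\delta$ and $\cL=L^{o(1)}$, we also find the exact thresholds (Theorem \ref{thm:sharp}).

Section \ref{sec:related} reviews earlier work. Section \ref{sec:main} states the results and the algorithm, Section \ref{sec:proof} proves the theorems, and Section \ref{sec:conc} concludes. The lemmas are proved in Appendix \ref{sec:aux}. All logarithms are natural.

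\section{Related Works}
\label{sec:related}

BMMs are known as latent class models in the social sciences, and they underlie the analysis of population structure in genetics \cite{PSD}. The closest work to ours is \cite{NMR}, whose model class we keep unchanged. Guarantees for two balanced populations go back to \cite{CHRZ}. Write $\Gamma$ for the smallest squared Euclidean distance between two component means. Lyu and Gu \cite{LG} attain the optimal error exponent for BMMs by refining a spectral clustering. They assume a known $K$, comparable cluster sizes, a full-rank frequency matrix with entries bounded away from $0$ and $1$, and in particular $n\gg K^2L/\Gamma$. Error exponents for general mixtures are studied in \cite{DGGT}, parameter identification in \cite{GJMRS}, and computational lower bounds for BMMs in \cite{CV}. We know of no earlier matching bounds for the class of \cite{NMR}.

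More is known for isotropic Gaussian mixtures with known $K$. For balanced clusters, Even, Giraud and Verzelen \cite{EGV24} show that nontrivial clustering becomes possible at $\Gamma\asymp\log K+\sqrt{LK\log K/n}$. Sharp constants are obtained by Ndaoud \cite{Nd} for two components and by Chen and Yang \cite{CY} for slowly growing $K$. These bounds do not exploit sparsity. Sparse two-component problems are treated in \cite{ASW,JKW}. For many balanced components, \cite{EGV25} gives bounds up to polylogarithmic factors when all means share one small support. The class studied here has no such support: each pair of components has its own informative coordinates, and the other frequencies are arbitrary.

Several of our tools are borrowed. Estimation through pairwise tests is due to Le Cam and Birg\'e \cite{LC,Bi}. Thresholded feature weights come from sparse classification \cite{DJ,IPT}. The lower bounds use Fano-type and truncated second-moment arguments, as in \cite{BI}, and the last step of Theorem \ref{thm:sharp}(a) follows the initialize-and-refine scheme of \cite{GMZZ,LG}. The main new ingredient is a test between two arbitrary clusterings whose error exponent is proportional to the distance between them, with a factor of optimal order.

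\section{Main Result}
\label{sec:main}

We first fix the model class and the notion of success. Separability and $\epsilon$-correctness are taken from \cite{NMR}.

\begin{definition}[Separability]
Let $1\le\cL\le L$ be integers and $\delta,\alpha\in(0,1]$. The matrix $\bP$ is $(\cL,\delta)$-separable if, whenever $k\ne k'$, at least $\cL$ columns satisfy $|P_{k\ell}-P_{k'\ell}|\ge\delta$. The class $\fM=\fM(L,\cL,\delta,\alpha)$ consists of all BMMs with such a matrix and with $\min_kw_k\ge\alpha$. We write $K_*\le1/\alpha$ for the largest number of components of a model in $\fM$.
\end{definition}

\begin{definition}[$\epsilon$-correctness and $\epsilon$-accuracy]
A clustering is a partition of the rows into nonempty sets. It is $\epsilon$-correct if each cluster draws at least a $1-\epsilon$ fraction of its rows from one component. It is $\epsilon$-accurate if it has exactly $K$ clusters, which can be numbered $\hat S_1,\ldots,\hat S_K$ so that
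\[
|\hat S_k\cap S_k|\ge(1-\epsilon)\max\{|\hat S_k|,|S_k|\},\qquad k=1,\ldots,K.
\]
\end{definition}

Accuracy implies correctness, and it holds whenever $|\hat S_k\triangle S_k|\le\epsilon|S_k|$ for all $k$. We allow $\epsilon=0$, which means exact recovery, and then read $1/\epsilon$ as $\infty$. Put
\begin{equation*}
t:=\log\min\Big\{n,\frac1{\alpha\epsilon}\Big\}+\frac{\log(1/\zeta)}{1+\epsilon\alpha n}.
\end{equation*}

\begin{thm}[Sufficient conditions]
\label{thm:upper}
There are absolute constants $B,C\ge1$ with the following property. Let $0\le\epsilon\le1/2$ and $0<\zeta\le1/2$, and suppose that
\begin{equation}
\label{eq:main}
\cL\ge\frac{Bt}{\delta^2}
\qquad\text{and}\qquad
n\ge\frac C\alpha\left[\frac1{\delta^2}\log\Big(1+\frac{Lt}{\cL^2\delta^2}\Big)+\log\frac{K_*}\zeta\right].
\end{equation}
Then, for every model in $\fM$, Algorithm \ref{alg} with $b=2$ is $\epsilon$-accurate with probability at least $1-\zeta$. Besides the data, the algorithm uses only $\alpha$ and $\zeta$.
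\end{thm}

\begin{thm}[Necessary conditions]
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\alpha\le1/2$, $\delta\le1/4$, $0\le\epsilon\le1/100$ and $0<\zeta\le1/100$. Suppose that some algorithm, possibly randomized, is $\epsilon$-accurate with probability at least $1-\zeta$ for every model in $\fM$. Then \eqref{eq:main} holds with $c$ in place of $B$ and $C$.
\end{thm}

To compare with \eqref{eq:old}, note that $t\le\log\frac1{\alpha\epsilon\zeta}$. Hence \eqref{eq:main} is implied by
\begin{equation*}
\cL\ge\frac B{\delta^2}\log\frac1{\alpha\epsilon\zeta},
\qquad
n\ge\frac C\alpha\left[\frac1{\delta^2}\log\frac{2L}{\cL}+\log\frac1{\alpha\zeta}\right].
\end{equation*}
This sample size does not involve $\epsilon$. If also $n\ge\frac2{\alpha\epsilon}\log\frac1\zeta$, the first condition can be replaced by $\cL\ge2B\delta^{-2}\log\frac1{\alpha\epsilon}$, which is free of $\zeta$ as in \eqref{eq:old}.

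The bounds \eqref{eq:old} concern fixed $\alpha,\delta$ and small $\epsilon$. In that regime we can also identify the constants. Define
\[
\Lambda:=\log\min\{n,1/\epsilon\},\qquad I(\delta):=(1+\delta)\log(1+\delta)+(1-\delta)\log(1-\delta),
\]
\[
\cL^*:=\frac{2\Lambda}{\log\frac1{1-\delta^2}},\qquad n^*:=\frac{\log L}{\alpha I(\delta)}.
\]

\begin{thm}[Sharp thresholds]
\label{thm:sharp}
Fix $\alpha\in(0,1/3]$ and $\delta,\eta\in(0,1)$. Let $n,L\to\infty$ and $\epsilon\to0$.
\begin{itemize}
\item[(a)] If $\cL\ge(1+\eta)\cL^*$ and $n\ge(1+\eta)n^*$, some algorithm is $\epsilon$-accurate with probability $1-o(1)$, uniformly over $\fM$.
\item[(b)] Suppose that $\cL\le(1-\eta)\cL^*$, or that $n\le(1-\eta)n^*$ and $\cL=L^{o(1)}$. For every algorithm that outputs a bounded number of clusters, there is a model in $\fM$ on which it is $\epsilon$-correct with probability $o(1)$.
\end{itemize}
\end{thm}

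\subsection{Algorithm}

As in \cite{NMR}, we search exhaustively over clusterings without small clusters. Instead of testing each candidate for purity, we compare the candidates two at a time.

Fix an integer $b\ge2$. Call a clustering \emph{admissible} if all its clusters have at least $(1-1/b)\alpha n$ rows. Put $m:=\lfloor(1-1/b)^2\alpha n\rfloor$ and assume $m\ge1$. The \emph{distance} between two clusterings is the least number of rows whose deletion makes them equal. The next lemma says which rows to look at when comparing two candidates.

\begin{lemma}
\label{lem:design}
Consider two admissible clusterings at distance $d\ge1$. One can call one of them the \emph{splitter} and the other the \emph{merger}, choose $r$ disjoint pairs of rows with $d/(8b)\le r\le d$, and give each paired row $i$ a \emph{team} $A_i$ of $m$ unpaired rows, so that:
\begin{itemize}
\item[(i)] the rows of each pair share a cluster in the merger but not in the splitter;
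\item[(ii)] $A_i$ lies in the cluster of the splitter that contains $i$;
\item[(iii)] any two teams are equal or disjoint, and each team serves at most $2m$ rows.
\end{itemize}
\end{lemma}

We fix these choices for every two admissible clusterings before seeing the data.

\begin{definition}[Match]
Let $\psi_0(x):=x$ and $\psi_h(x):=\mathrm{sign}(x)\boldsymbol 1\{|x|\ge h/m\}$ for $h=1,\ldots,m$. For a chosen pair $(i,i')$, apply $\psi_h$ coordinatewise to form
\[
\boldsymbol v_{i,h}:=\psi_h\Big(\frac1m\sum_{j\in A_i}\bX_j-\frac1m\sum_{j\in A_{i'}}\bX_j\Big),
\qquad
Y_{i,h}:=\frac{\langle\boldsymbol v_{i,h},\bX_i-\bX_{i'}\rangle}{\|\boldsymbol v_{i,h}\|_2},
\]
with $0/0=0$. Put $H(d):=d\log\frac{2en}{\alpha d}$. The splitter wins the match if
\[
T:=\max_{0\le h\le m}\sum_{(i,i')}Y_{i,h}^2\ \ge\ \tau(d):=6H(d)+2\log\frac2\zeta.
\]
Otherwise the merger wins.
\end{definition}

\begin{algorithm}[ht]
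\caption{BMM clustering by a tournament}
\label{alg}
\begin{algorithmic}
\STATE Inputs: the dataset and the parameters $\alpha$, $\zeta$, $b$.
\STATE Play a match between every two distinct admissible clusterings.
\FOR{each admissible clustering $\bZ$}
\STATE $\mathrm{score}(\bZ)\leftarrow$ the largest distance from $\bZ$ to a clustering that beats it ($0$ if none).
\ENDFOR
\STATE Output: an admissible clustering of least score.
\end{algorithmic}
\end{algorithm}

\subsection{Discussions}

If the merger is the true clustering, paired rows have the same law. The unknown frequencies then cancel, however impure the teams are. If the splitter is true, the teams are correctly labelled training sets, and each pair contributes the signal available to a supervised classifier. The evidence thus grows linearly with $d$, while at most $e^{H(d)}$ candidates lie at distance $d$ from the truth. This is why $K$ need not be known and why small clusters are not lost.

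When $\cL^2\delta^2\ge Lt$, the first term in the bound on $n$ has order $Lt/(\alpha\cL^2\delta^4)$, and the linear weights $\psi_0$ attain it. When $\cL^2\delta^2\ll Lt$, thresholding makes the dependence on $L$ logarithmic. Lemmas \ref{lem:tour} and \ref{lem:linear} below also give the conclusion of Theorem \ref{thm:upper} without separability, provided $\Gamma\gtrsim t+\sqrt{Lt/(\alpha n)}$ and $\alpha n\gtrsim\log(K/\zeta)$. This is the analogue of the Gaussian bound of \cite{EGV24} for BMMs with unknown $K$ and unequal weights.

Algorithm \ref{alg} takes exponential time, and a polynomial-time version of Theorem \ref{thm:upper} is unlikely. Take $L=n$, $\cL=\alpha n=\lfloor n^{0.1}\rfloor$ and $\epsilon=0$, with two components whose frequencies are all $1/2$, except that the smaller one has frequency $1$ in $\cL$ columns. Then \eqref{eq:main} holds for large $n$. Clustering these data finds a planted biclique of side about $n^{0.1}$, which is widely conjectured to be hard.

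\section{Proofs of Theorems \ref{thm:upper}--\ref{thm:sharp}}
\label{sec:proof}

We begin with the lemmas that quantify a match. For $p,q\in[0,1]$, let $W:=(U-V)/m$, where $U\sim\mathrm{Bin}(m,p)$ and $V\sim\mathrm{Bin}(m,q)$ are independent, and put
\[
F_{h,\gamma}(p,q):=\EE\exp\big\{m\gamma^2\psi_h(W)^2-2m\gamma(p-q)\psi_h(W)\big\}.
\]
We say that $\bP$ has \emph{margin} $\sigma$ if there are $h\in\{0,\ldots,m\}$ and $\gamma>0$ such that
\[
\prod_{\ell=1}^LF_{h,\gamma}(P_{k\ell},P_{k'\ell})\le e^{-2m\sigma}\qquad\text{for all }k\ne k'.
\]

\begin{lemma}
\label{lem:tour}
Condition on the labels, and assume that $\bZ_T$ is admissible. Let $1\le d_0\le n$ be an integer, and suppose that $\bP$ has margin
\[
\sigma\ge64b\Big(\log\frac{2en}{\alpha d_0}+\frac1{d_0}\log\frac2\zeta\Big).
\]
With probability at least $1-\zeta/2$, the output of Algorithm \ref{alg} is at distance less than $d_0$ from $\bZ_T$.
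\end{lemma}

The next two lemmas bound the margin. For numbers $x,y$, we write $\KL(x\Vert y)$ for the Kullback--Leibler divergence between the Bernoulli laws with these means.

\begin{lemma}
\label{lem:linear}
If $\|\bp^{(k)}-\bp^{(k')}\|_2^2\ge\Gamma>0$ for all $k\ne k'$, then $\bP$ has margin $\frac\Gamma8\min\{1,m\Gamma/L\}$.
\end{lemma}

\begin{lemma}
\label{lem:thresh}
Let $0<g<\theta<\delta$ satisfy $g\delta\le(\delta-\theta)^2$ and $mg\theta\ge3$. Put $E:=2\KL\big(\frac{1+\theta}2\big\Vert\frac{1+g}2\big)-g^2$. Every $(\cL,\delta)$-separable $\bP$ has margin
\[
\frac{\cL\delta}8\min\Big\{g,\frac{\cL\delta e^{mE}}{8L}\Big\}.
\]
\end{lemma}

The upper and lower bounds are both governed by the function
\[
\rho(x):=\cL\delta^2\min\Big\{1,\frac\cL L\big(e^{x\delta^2}-1\big)\Big\},
\]
which satisfies
\begin{equation}
\label{eq:invert}
\rho(x)\ge y\quad\Longleftrightarrow\quad\cL\delta^2\ge y\ \text{ and }\ x\ge\frac1{\delta^2}\log\Big(1+\frac{Ly}{\cL^2\delta^2}\Big).
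\end{equation}

For the lower bound, form $\cL$ disjoint blocks of $\lfloor L/\cL\rfloor$ columns. Independently in each block, choose a uniform column and a uniform sign, and give that column the frequency $1/2\pm\delta$. Give all other columns the frequency $1/2$, and call the resulting random vector $\bp$. For a set $S$ of rows, let $\QQ_S$ be the law of the dataset, averaged over $\bp$, when the rows in $S$ have frequency vector $\bp$ and the others are uniform on $\{0,1\}^L$.

\begin{lemma}
\label{lem:kl}
If $\delta\le1/4$ and $S'\subseteq S$, then both $\KL(\QQ_S\Vert\QQ_{S'})$ and $\KL(\QQ_{S'}\Vert\QQ_S)$ are at most $4|S\setminus S'|\,\rho(22|S|)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $B=64\cdot768$ and $C=384B$. Since $\log(1+By)\le B\log(1+y)$, conditions \eqref{eq:main} and \eqref{eq:invert} give $\rho(\alpha n/384)\ge Bt$. Also $\alpha n\ge4$, so $m=\lfloor\alpha n/4\rfloor\ge\alpha n/8$.

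By the Chernoff bound, some $S_k$ has fewer than $\alpha n/2$ rows with probability at most $K_*e^{-\alpha n/8}\le\zeta/2$. Condition on labels for which this does not happen.

If $m\delta^2\ge48$, apply Lemma \ref{lem:thresh} with $\theta=\delta/2$ and $g=\delta/8$. Pinsker's inequality gives $E\ge(\theta-g)^2-g^2=\delta^2/8$. If $m\delta^2<48$, apply Lemma \ref{lem:linear} with $\Gamma=\cL\delta^2$, and note that $m\delta^2\ge e^{m\delta^2/48}-1$. In both cases $\bP$ has a margin
\[
\sigma\ge\frac{\rho(m/48)}{64}\ge768\,t.
\]
Let $d_0:=\lfloor\epsilon\alpha n/2\rfloor+1$ and $\nu:=\min\{n,1/(\alpha\epsilon)\}\ge2/\alpha$. Then $n/d_0\le2\nu$, so $\frac{2en}{\alpha d_0}\le2e\nu^2\le\nu^5$. Moreover $d_0\ge(1+\epsilon\alpha n)/3$ and $\log(2/\zeta)\le2\log(1/\zeta)$. The bracket in Lemma \ref{lem:tour} is therefore at most $6t$, and the lemma applies.

Thus, except with probability $\zeta/2$, the output agrees with $\bZ_T$ after at most $\epsilon\alpha n/2$ rows are deleted. The deletion empties no cluster of either partition. Their clusters therefore correspond one to one, and $|\hat S_k\triangle S_k|\le\epsilon\alpha n/2\le\epsilon|S_k|$ for all $k$.
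\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: every component must be sampled.} No clustering is $\epsilon$-accurate if some $S_k$ is empty. Two components of equal weight give $2^{1-n}\le\zeta$, so $n\ge8$.

Next take a model with $K_*\ge2$ components, give $K_*-1$ of them weight $\alpha$, and let $N$ count those among them that are not sampled. As $(1-2\alpha)^n\le(1-\alpha)^{2n}$, we have $\EE N^2\le\EE N+(\EE N)^2$. Hence $\zeta\ge\PP\{N\ge1\}\ge\EE N/(1+\EE N)$, and so $2\zeta\ge\EE N\ge\frac12K_*e^{-2\alpha n}$. Since $K_*/\zeta\ge16$, it follows that
\begin{equation}
\label{eq:coupon}
\alpha n\ge\tfrac14\log(K_*/\zeta).
\end{equation}

\emph{Step 2: hiding a few rows.} Consider the model with weights $\alpha,1-\alpha$ and frequency vectors $\bp$ and $(1/2,\ldots,1/2)$, where $\bp$ is as in Lemma \ref{lem:kl}. It always belongs to $\fM$. We have $|S_1|\le\min\{2\alpha n,n/2\}$ with probability at least $1/2$. So there is an $s\le\min\{2\alpha n,n/2\}$ such that, given $|S_1|=s$, the algorithm fails with probability at most $2\zeta$. Necessarily $s\ge1$. Put
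\[
j:=\Big\lfloor\frac{\epsilon s}{1-\epsilon}\Big\rfloor,\qquad D:=\max\{1,3j\}\le s.
\]
Choose a uniform set $S$ of $s$ rows and a uniform subset $R\subseteq S$ of size $D$, and let $S':=S\setminus R$. Let $\mathcal E$ be the event that the output has two clusters, one of which, $\hat S$, satisfies $|S\setminus\hat S|\le j$ and $|\hat S\setminus S|\le j$. Let $q_1$ and $q_0$ be its probabilities when the data are drawn from $\QQ_S$ and from $\QQ_{S'}$, respectively. Accuracy implies $\mathcal E$, so $q_1\ge1-2\zeta$.

In the second experiment, given $S'$ and the output, $R$ is a uniform $D$-subset of more than $n/2$ rows. On $\mathcal E$, the set $\hat S\setminus S'$ has at most $D+j$ rows, of which at least $D-j$ belong to $R$. There are two choices of $\hat S$. If $j=0$, this gives $q_0\le4/n\le n^{-1/3}$. If $j\ge1$, then $n\ge2s\ge198j=66D$, and
\[
q_0\le2\binom{3j}{2j}\Big(\frac{8j}n\Big)^{2j}\le2^{3j}\Big(\frac{8j}n\Big)^{2j}\le\Big(\frac{8D}n\Big)^{2D/3}\le\Big(\frac Dn\Big)^{D/3}.
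\]
In both cases $q_0\le(D/n)^{D/3}\le1/2$.

\emph{Step 3: data processing.} Add the two bounds of Lemma \ref{lem:kl} and apply the data processing inequality to $\mathcal E$:
\[
8D\rho(44\alpha n)\ge(q_1-q_0)\log\frac{q_1(1-q_0)}{q_0(1-q_1)}\ge0.48\log\frac1{q_0\sqrt\zeta}\ge\frac17\Big(D\log\frac nD+\log\frac1\zeta\Big).
\]
Now $D\le\max\{1,7\epsilon\alpha n\}$ and $1/(\alpha\epsilon)\ge49$. Hence $\log(n/D)\ge\frac12\log\min\{n,1/(\alpha\epsilon)\}$ and $D\le7(1+\epsilon\alpha n)$. We obtain $\rho(44\alpha n)\ge t/392$. By \eqref{eq:invert} and the concavity of $y\mapsto\log(1+y)$,
\[
\cL\delta^2\ge\frac t{392},\qquad 44\alpha n\ge\frac1{392\,\delta^2}\log\Big(1+\frac{Lt}{\cL^2\delta^2}\Big).
\]
Together with \eqref{eq:coupon}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
Here ``w.h.p.'' means with probability $1-o(1)$, uniformly over $\fM$. Note that $\Lambda\to\infty$ and $\Lambda\le\log n$.

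\emph{Step 1: initial clusterings.} The exponent $E$ of Lemma \ref{lem:thresh} tends to $I(\delta)$ as $g\to0$ and $\theta\to\delta$. So we can fix $0<g<\theta<\delta$ and $b$ with $g\delta\le(\delta-\theta)^2$ and $(1-1/b)^3(1+\eta)E>I(\delta)$. Split the rows into $b$ folds whose sizes differ by at most one. Run Algorithm \ref{alg}, with this $b$ and $\zeta=1/n$, on the whole dataset and on the complement of each fold.

In every run $m\ge(1-1/b)^3\alpha n-2$, so $Le^{-mE}\to0$. For large $n$, Lemma \ref{lem:thresh} gives the margin $\cL\delta g/8\to\infty$. W.h.p.\ each $S_k$ has $(w_k+o(1))n/b$ rows in each fold, and then the true clustering is admissible in every run. Apply Lemma \ref{lem:tour} with $d_0$ an arbitrarily small fixed fraction of the rows. W.h.p.\ every run returns $K$ clusters and misplaces $o(n)$ rows. Consequently all the column means over estimated clusters used below are within $o(1)$ of the corresponding means over true clusters.

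\emph{Step 2: selecting columns.} Fix a fold $\Phi$, and let $N$ be the least integer with $(1-g^2)^{N/2}\le e^{-2\Lambda}$. For every two clusters found outside $\Phi$, list the columns in which their means differ by at least $(\theta+\delta)/2$. Keep the first $N$ listed columns, or all if there are fewer. Let $J$ be the union of the kept sets. Then $|J|=O(\Lambda)$, and $J$ is independent of the rows in $\Phi$.

Fix $k\ne k'$ and write $\Delta_\ell:=P_{k\ell}-P_{k'\ell}$. The tail bound \eqref{eq:tail} in the appendix is a Chernoff bound. It remains valid for samples larger than $m$, because by Jensen's inequality the moment generating function of a sample mean does not increase with the sample size. So, except with probability $2Le^{-mE}+o(1)=o(1)$, no column with $|\Delta_\ell|<g$ is listed for $k,k'$. Now fix $\lceil(1+\eta)\cL^*\rceil=O(\log n)$ columns with $|\Delta_\ell|\ge\delta$. By Hoeffding's inequality, w.h.p.\ all of them are listed. Thus w.h.p.\ $J$ is \emph{good}: for all $k\ne k'$, it contains either $N$ columns with $|\Delta_\ell|\ge g$, or at least $(1+\eta)\cL^*$ columns with $|\Delta_\ell|\ge\delta$.

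\emph{Step 3: relabelling.} For $\ell\in J$, let $\hat P_{k\ell}$ be the mean of column $\ell$ over the rows of $\Phi$ that the run on the whole dataset puts in cluster $k$. As $J$ is independent of $\Phi$ and $|J|=O(\log n)$, w.h.p.\ $\max_{k,\ell\in J}|\hat P_{k\ell}-P_{k\ell}|=o(1)$. Fix a small $\kappa>0$. Assign each row of $\Phi$ by maximum likelihood on the columns $J$, using the frequencies $\kappa+(1-2\kappa)\hat P_{k\ell}$. Do the same for every fold.

Let $f_k$ be the product law on $\{0,1\}^J$ with frequencies $\kappa+(1-2\kappa)P_{k\ell}$. W.h.p.\ the log-likelihoods used are uniformly within $\kappa\Lambda$ of $\log f_k$. A row $\bX$ from component $k$ can then be mislabelled only if $f_{k'}(\bX)\ge e^{-2\kappa\Lambda}f_k(\bX)$ for some $k'\ne k$.

In each column, the true probabilities are at most $(1-2\kappa)^{-1}$ times those of $f_k$. Also $\sqrt{pq}+\sqrt{(1-p)(1-q)}\le\sqrt{1-(p-q)^2}$ by Cauchy--Schwarz. Given a good $J$, Markov's inequality for $\sqrt{f_{k'}/f_k}$ therefore bounds the probability of the last event, for each $k'$, by
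\[
e^{\kappa\Lambda}\prod_{\ell\in J}\frac{\sqrt{1-(1-2\kappa)^2\Delta_\ell^2}}{1-2\kappa}\le e^{-(1+\eta)\Lambda+O(\kappa\Lambda)}\le e^{-(1+\eta/2)\Lambda},
\]
once $\kappa$ is small enough in terms of $\alpha,\delta,\eta$. Since $ne^{-\Lambda}=\max\{1,\epsilon n\}$, the expected number of such rows is $o(\max\{1,\epsilon n\})$. This number is an integer, so w.h.p.\ at most $\epsilon\alpha n/2$ rows are mislabelled in total. The result is then $\epsilon$-accurate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
If the output is $\epsilon$-correct, then one of the boundedly many maps from its clusters to the components gives a labelling with at most $\epsilon n$ errors. It suffices to show that, for a suitable fixed or random model, every labelling rule achieves this with probability $o(1)$.

Suppose $\cL\le(1-\eta)\cL^*$. Take two components of equal weight, with frequencies $(1+\delta)/2$ and $(1-\delta)/2$ in $\cL$ columns and $1/2$ elsewhere. Counting only the outcomes with $\lfloor\cL/2\rfloor$ ones in these columns, the Bayes error for one row satisfies
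\[
\beta\ge\frac{1-\delta}{2(\cL+1)}(1-\delta^2)^{\cL/2}\ge e^{-(1-\eta+o(1))\Lambda}.
\]
Given the data, the labels are independent, and any guess is wrong with at least the smaller of the two posterior probabilities. The number of errors therefore stochastically dominates $\mathrm{Bin}(n,\beta)$. Since $n\beta\to\infty$ and $\epsilon=o(\beta)$, Chebyshev's inequality finishes this case.

Suppose now that $n\le(1-\eta)n^*$ and $\cL=L^{o(1)}$. Use the weights $\alpha,\alpha,1-2\alpha$. Reserve $\cL$ columns in which the third component has frequency $1$ and the others have frequency $0$. From the remaining columns form $\cL$ blocks of width $M=\lfloor L/\cL\rfloor-1=L^{1-o(1)}$. In one uniformly chosen column of each block, give the first two components the frequencies $(1+\delta)/2$ and $(1-\delta)/2$. All other frequencies are $1/2$. This model always belongs to $\fM$.

Condition on labels with $|S_1|+|S_2|=(2\alpha+o(1))n$, an event of probability $1-o(1)$. Relative to the uniform law, with expectation $\EE_0$, a block has density $M^{-1}\sum_\ell V_\ell$. Here the $V_\ell$ are the likelihood ratios of single columns, and they are i.i.d.\ with mean one under the uniform law. If column $\ell$ is the chosen one, $\log V_\ell$ is a sum of $O(\log L)$ bounded independent terms, with total mean
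\[
(|S_1|+|S_2|)\,I(\delta)/2\le(1-\eta+o(1))\log L.
\]
With $v:=L^{1-\eta/2}$, Hoeffding's inequality gives $\EE_0[V_1\boldsymbol 1\{V_1>v\}]\le L^{-\Omega(1)}$. Truncating at $v$ yields
\[
\EE_0\Big|\frac1M\sum_\ell V_\ell-1\Big|\le2\,\EE_0[V_1\boldsymbol 1\{V_1>v\}]+\sqrt{v/M}\le L^{-\Omega(1)}.
\]
There are $L^{o(1)}$ blocks, so replacing all of them by uniform bits costs $o(1)$ in total variation. After this replacement the data depend on the labels only through $S_3$. Given the data, the labels of the other rows are fair coins. Any rule then makes at least $(\alpha-o(1))n>\epsilon n$ errors with probability $1-o(1)$.
\end{proof}

\section{Conclusions}
\label{sec:conc}

We have characterized, up to absolute constants, when a separable BMM with an unknown number of components can be clustered reliably. This answers the tightness question of \cite{NMR}. One algorithm attains the bounds without knowing $K$, $\cL$, $\delta$ or $\epsilon$. For fixed $\alpha,\delta$ and $\cL=L^{o(1)}$, the feasible region is described asymptotically by the two thresholds $\cL^*$ and $n^*$.

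We have not optimized the constants in Theorems \ref{thm:upper} and \ref{thm:lower}, and the exact sample threshold remains open when $\cL$ is a power of $L$. Our results are information-theoretic. It would be interesting to know which part of the region \eqref{eq:main} can be reached in polynomial time.

\appendix
\numberwithin{equation}{section}
\section{Auxiliary Lemmas and Proofs}
\label{sec:aux}

We use the following published results.
\begin{itemize}
\item \emph{Finner's inequality} \cite{Fi}. Let $f_1,\ldots,f_r$ be nonnegative functions of independent random elements, with each element entering at most $a\ge1$ of the functions. Then $\EE\prod_if_i\le\prod_i(\EE f_i^a)^{1/a}$.
\item \emph{Hoeffding's bounds} \cite{Ho}. A variable $X\in[0,1]$ satisfies $\EE e^{u(X-\EE X)}\le e^{u^2/8}$. If an average of $N$ independent such variables has mean $y$, the Chernoff method shows that it is at least $x\ge y$ with probability at most $e^{-N\KL(x\Vert y)}\le e^{-2N(x-y)^2}$.
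\end{itemize}
We also need a standard comparison. Suppose that $\EE e^{u\xi}\le e^{\lambda u^2/2}$ for all real $u$, and that $0\le2a\lambda<1$. Writing $e^{a\xi^2}=\EE_Ge^{\sqrt{2a}\,G\xi}$ with $G$ standard normal, and integrating over $\xi$ first, gives
\begin{equation}
\label{eq:gauss}
\EE e^{u\xi+a\xi^2}\le\frac1{\sqrt{1-2a\lambda}}\exp\Big\{\frac{\lambda u^2}{2(1-2a\lambda)}\Big\}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:design}]
Call a pair of rows discordant if it lies within a cluster in exactly one of the two clusterings. Take a maximal family of disjoint discordant pairs. Deleting its rows makes the clusterings equal, so it has at least $d/2$ pairs. It has at most $d$ pairs, because any deletion that makes the clusterings equal meets each pair. One of the clusterings separates at least half of these pairs. Call it the splitter, and keep only the pairs that it separates.

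Let $n_k$ be the cluster sizes of the splitter. Choose a maximal subfamily that uses at most $\lceil n_k/b\rceil$ rows of cluster $k$, for every $k$, and let $r$ be its size. Call a cluster full if this bound is attained. A full cluster has at most $b-1$ unused rows per used row, and every discarded pair has a row in a full cluster. Hence $d/4\le r+2(b-1)r\le2br$.

Cluster $k$ has $u_k\ge\lfloor(1-1/b)n_k\rfloor\ge m$ unused rows. Form $a:=\lfloor u_k/m\rfloor\ge1$ disjoint teams from them. The number of used rows in this cluster is at most $\lceil n_k/2\rceil\le u_k+1\le(a+1)m\le2am$. So these rows can be shared among the teams with at most $2m$ for each.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tour}]
Consider a match between $\bZ_T$ and a clustering at distance $d\ge d_0$. Given the unpaired rows, the vectors $\boldsymbol v_{i,h}$ are fixed and the differences $\bX_i-\bX_{i'}$ are independent. With $\boldsymbol\Delta_i:=\EE(\bX_i-\bX_{i'})$, every fixed vector $\boldsymbol a$ satisfies
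\begin{equation}
\label{eq:subg}
\EE e^{\langle\boldsymbol a,\bX_i-\bX_{i'}\rangle}\le e^{\langle\boldsymbol a,\boldsymbol\Delta_i\rangle+\|\boldsymbol a\|_2^2/4}.
\end{equation}
There are two ways for $\bZ_T$ to lose.

\emph{$\bZ_T$ is the merger.} Then $\boldsymbol\Delta_i=0$, and \eqref{eq:gauss} with $\lambda=a=1/2$ and $u=0$ bounds the conditional mean of $e^{Y_{i,h}^2/2}$ by $\sqrt2$. The function $H$ increases on $[1,n]$, so $m+1\le e^{H(1)}\le e^{H(d)}$. Therefore
\[
\PP\{T\ge\tau(d)\}\le(m+1)2^{r/2}e^{-\tau(d)/2}\le2^{d/2}e^{-2H(d)}\zeta/2.
\]

\emph{$\bZ_T$ is the splitter.} Take $h$ and $\gamma$ from the definition of the margin, and write $\boldsymbol v_i=\boldsymbol v_{i,h}$. The inequality $y^2\ge ay-a^2/4$, with $a=\gamma\|\boldsymbol v_i\|_2$, gives
\[
Y_{i,h}^2\ge\gamma\langle\boldsymbol v_i,\bX_i-\bX_{i'}\rangle-\gamma^2\|\boldsymbol v_i\|_2^2/4.
\]
By \eqref{eq:subg},
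\[
\EE e^{-T}\le\EE\prod_{(i,i')}f_i,\qquad f_i:=\exp\big\{\gamma^2\|\boldsymbol v_i\|_2^2/2-\gamma\langle\boldsymbol v_i,\boldsymbol\Delta_i\rangle\big\}.
\]
The teams $A_i$ and $A_{i'}$ are samples from the distinct components $k,k'$ that generated $i$ and $i'$. Since the columns are independent,
\[
\EE f_i^{2m}=\prod_\ell F_{h,\gamma}(P_{k\ell},P_{k'\ell})\le e^{-2m\sigma}.
\]
Distinct teams are independent, and each enters at most $2m$ of the $f_i$. Finner's inequality thus yields $\EE e^{-T}\le e^{-r\sigma}$. From $r\ge d/(8b)$ and $d\ge d_0$ we get $r\sigma\ge8H(d)+8\log(2/\zeta)$. Hence
\[
\PP\{T<\tau(d)\}\le e^{\tau(d)-r\sigma}\le e^{-2H(d)}\zeta/2.
\]

An admissible clustering has at most $2/\alpha$ clusters. If it is at distance $d$ from $\bZ_T$, it is determined by the $d$ deleted rows and the clusters they join. So there are at most $\binom nd(2/\alpha)^d\le e^{H(d)}$ such clusterings. As $e^{H(d)}\ge(2e)^d$, the probability that $\bZ_T$ loses some match at distance at least $d_0$ is at most
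\[
\frac\zeta2\sum_{d=1}^n2^{d/2}e^{-H(d)}\le\frac\zeta2.
\]
Outside this event $\bZ_T$ has score less than $d_0$, while every clustering at distance at least $d_0$ from $\bZ_T$ has score at least $d_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
Take $h=0$ and $\gamma\le1/2$. Write $\Delta=p-q$ and $W=\Delta+\xi$, so that $\EE e^{u\xi}\le e^{u^2/(4m)}$. The exponent in $F_{0,\gamma}$ equals
\[
-m\gamma(2-\gamma)\Delta^2-2m\gamma(1-\gamma)\Delta\xi+m\gamma^2\xi^2.
\]
Applying \eqref{eq:gauss} with $\lambda=1/(2m)$ gives
\[
\log F_{0,\gamma}(p,q)\le-\frac{2m\gamma\Delta^2}{1+\gamma}-\frac12\log(1-\gamma^2)\le-m\gamma\Delta^2+\gamma^2.
\]
The sum over the columns is at most $-m\gamma\Gamma+L\gamma^2$. For $\gamma=\frac12\min\{1,m\Gamma/L\}$ this is at most $-m\gamma\Gamma/2$, which gives the margin $\gamma\Gamma/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:thresh}]
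Take $h=\lceil m\theta\rceil$ and $0<\gamma\le g$, and write $F(\gamma)=F_{h,\gamma}(p,q)$. By symmetry we may assume $\Delta:=p-q\ge0$. Put $\pi_\pm:=\PP\{\pm W\ge\theta\}$, $x:=2m\gamma\Delta$ and $y:=m\gamma^2$. Then
\begin{equation}
\label{eq:F}
F(\gamma)=1+\pi_+(e^{y-x}-1)+\pi_-(e^{y+x}-1).
\end{equation}

We record three facts. First, swapping the values of $U$ and $V$ in an outcome with $U-V=j\ge0$ multiplies its probability by $\big(\frac{q(1-p)}{p(1-q)}\big)^j\le e^{-4\Delta j}$, because the logit function has derivative at least $4$. Hence
\begin{equation}
\label{eq:swap}
\pi_-\le e^{-4m\theta\Delta}\pi_+,
\end{equation}
and boundary values of $p,q$ follow by continuity. Second, $(1+W)/2$ is an average of $2m$ independent bits and has mean $(1+\Delta)/2$. Therefore
\begin{equation}
\label{eq:tail}
\pi_\pm\le e^{-2m\KL(\frac{1+\theta}2\Vert\frac{1+g}2)}=e^{-m(E+g^2)}\qquad\text{if }\Delta\le g.
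\end{equation}
Third, $\gamma^2\le\gamma g$ and Jensen's inequality give $F(\gamma)\le F(g)^{\gamma/g}$.

\emph{Columns with $\Delta<g$.} By \eqref{eq:swap}, $\pi_-e^x\le\pi_+$. Rearranging \eqref{eq:F} and using \eqref{eq:tail},
\begin{align*}
F(\gamma)-1&=(e^y-1)(\pi_+e^{-x}+\pi_-e^x)-(1-e^{-x})(\pi_+-\pi_-e^x)\\
&\le2\pi_+ye^y\le2m\gamma^2e^{-mE}.
\end{align*}

\emph{Columns with $\Delta\ge g$.} Put $z:=mg\Delta\ge mg^2$. By \eqref{eq:swap}, $\pi_-e^{3z}\le\pi_+e^{-m\theta\Delta}\le\pi_+e^{-3}$. Since $e^{3z}-1\le3e^{3z}(1-e^{-z})$,
\[
F(g)-1\le-\pi_+(1-e^{-z})+\pi_-(e^{3z}-1)\le0.
\]
So $F(\gamma)\le1$.

\emph{Columns with $\Delta\ge\delta$.} Here $\PP\{W<\theta\}\le e^{-m(\delta-\theta)^2}$ by Hoeffding's bound. Splitting according to the value of $\psi_h(W)$, and using $mg\delta\ge3$,
\[
F(g)\le e^{-mg\delta}+e^{-m(\delta-\theta)^2}+e^{-m\theta\delta}\le3e^{-mg\delta}\le e^{-mg\delta/2}.
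\]
So $F(\gamma)\le e^{-m\gamma\delta/2}$.

For any two components, the sum of $\log F(\gamma)$ over the columns is thus at most
\[
-m\gamma\cL\delta/2+2mL\gamma^2e^{-mE}.
\]
For $\gamma=\min\{g,\cL\delta e^{mE}/(8L)\}$ this is at most $-m\gamma\cL\delta/4$, which gives the margin $\gamma\cL\delta/8$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kl}]
The blocks are independent under both laws, and the columns outside them are uniform. So it suffices to study one block, of width $M=\lfloor L/\cL\rfloor\ge L/(2\cL)$. Put $x_{i\ell}:=2X_{i\ell}-1$ and $\mu:=2\delta\le1/2$. Under both laws, the rows outside $S$ are uniform and independent of the others, and the rows in $S'$ have the same joint distribution.

Reveal the rows of $S\setminus S'$ one at a time. Suppose that the rows in $A$ are known, where $S'\subseteq A\subsetneq S$. Under $\QQ_{S'}$ the next row $\boldsymbol x\in\{\pm1\}^M$ is uniform. Under $\QQ_S$, by Bayes' rule, its density relative to the uniform law is $1+\mu\langle\boldsymbol u,\boldsymbol x\rangle$, where
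\[
u_\ell:=\frac{\Pi_\ell^+-\Pi_\ell^-}{\sum_{\ell'}(\Pi_{\ell'}^++\Pi_{\ell'}^-)},\qquad\Pi_\ell^\pm:=\prod_{i\in A}(1\pm\mu x_{i\ell}).
\]
Since $\|\boldsymbol u\|_1\le1$, the variable $y=\mu\langle\boldsymbol u,\boldsymbol x\rangle$ lies in $[-1/2,1/2]$. On this interval $(1+y)\log(1+y)\le y+y^2$ and $-\log(1+y)\le-y+y^2$. Averaging over uniform $\boldsymbol x$ shows that both conditional divergences are at most $\mu^2\|\boldsymbol u\|_2^2\le\mu^2$.

We now bound $\EE\|\boldsymbol u\|_2^2$ under either law. We have $\Pi_\ell^+\Pi_\ell^-=(1-\mu^2)^{|A|}$, so the denominator of $u_\ell$ is at least $2M(1-\mu^2)^{|A|/2}$. Given $\bp$, the $x_{i\ell}$ are independent with $|\EE x_{i\ell}|\le\mu$, so $\EE(\Pi_\ell^\pm)^2\le(1+3\mu^2)^{|A|}$. It follows that
\[
\EE\|\boldsymbol u\|_2^2\le\frac1{2M}\left[\Big(\frac{1+3\mu^2}{1-\mu^2}\Big)^{|A|}-1\right]\le\frac\cL L\big(e^{22|S|\delta^2}-1\big),
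\]
where we used $4\mu^2/(1-\mu^2)\le22\delta^2$. By the chain rule, summing over the rows of $S\setminus S'$ and the $\cL$ blocks bounds each divergence by $4|S\setminus S'|\,\rho(22|S|)$.
\end{proof}

\end{document}
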